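# A Sigmoidal Network of Rank at Least Seven is Determined by its Decision Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a network with one sigmoidal hidden layer is determined, up to a factor, by an arbitrarily small non-flat piece of its decision boundary as soon as seven of its weight vectors are linearly independent over the rationals. No further genericity and no bound on the number of nodes is assumed. The statement becomes false if seven is replaced by two or three.

## 1. Introduction

A network which is used as a classifier reveals only the sign of its output. All it has learned is therefore contained in the hypersurface which separates the two classes. It is natural to ask whether different networks can produce the same hypersurface.

Hammer has classified the shapes of this hypersurface for the sigmoidal 3-node architecture, in order to prove that loading with a prescribed accuracy and bounded output weights is NP-hard [8]. Sussmann has shown that the real-valued function of a network with one hidden layer determines its weights [14]. Fefferman [5] and Vlačić and Bölcskei [15] have treated deeper networks, and Grohs and Trödler finitely many samples [7]. These uniqueness results need the output values. Carlini et al. extract ReLU networks from labels alone [3], but they rely on kinks in the boundary, which sigmoidal nodes do not produce. Lezeau and Lotz use Bernstein's theorem to bound the fibres of the Gauss map of a sigmoidal boundary [9].

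We will see that the boundary does not determine a 3-node network, and that it does not even determine a certain network with four hidden nodes in general position in $\mathbb R^3$. Our main result is that such coincidences cease altogether once seven weight vectors are independent. It covers all values of the remaining parameters and competing networks of every size. We know of no earlier result of this kind.

Two ideas in the proof come from elsewhere. Pereira and Yuzvinsky count the zeros of the Jacobian of a Gauss map to bound the dimension of pencils with completely reducible fibres [10]. Our Lemma 3 is a version, for a torus, of the scaling and trace argument behind quantitative Sylvester–Gallai theorems [4].

## 2. The identification problem

A **network** computes a function $f:\mathbb R^n\to\mathbb R$,
$$f(\mathbf x)=\gamma+\sum_{i=1}^k\alpha_i\,\mathrm{sgd}(\mathbf a_i^t\mathbf x+b_i),\qquad \mathrm{sgd}(x)=1/(1+e^{-x}),$$
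with real parameters. It is **reduced** if $\alpha_i\ne0$, $\mathbf a_i\neq 0$, and $(\mathbf a_i,b_i)\ne\pm(\mathbf a_j,b_j)$ for $i\ne j$. Because $\mathrm{sgd}(-x)=1-\mathrm{sgd}(x)$, we may and do assume that all networks are reduced. The hidden nodes and the constant 1 are then linearly independent functions, so $f$ determines its nodes up to order and these signs [14].

The **rank** of $f$ is the dimension of the $\mathbb Q$-vector space spanned by $\mathbf a_1,\dots,\mathbf a_k$. It is at least the usual rank of the weight matrix. It equals $k$ for almost all weights, even if $k>n$.

A **piece** is a connected real-analytic submanifold $M\subset\mathbb R^n$ of dimension $n-1$. It is **curved** if it is not contained in a hyperplane.

The **identification problem** asks: if two networks $f\neq0$ and $g$ vanish on the same piece, is $g$ a multiple of $f$? Three examples show what can go wrong.

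*Flat boundaries:* The network $\sum_{j=2}^n\big(\mathrm{sgd}(x_1+x_j)+\mathrm{sgd}(x_1-x_j)-1\big)$ has rank $n$ and the same sign as $\mathrm{sgd}(x_1)-\frac12$. Hence the piece has to be curved.

*The 3-node architecture:* Let $\mathbf a_1,\mathbf a_2$ be linearly independent. Write $f=A-B$ with $A=\alpha_1\mathrm{sgd}(\mathbf a_1^t\mathbf x+b_1)+\gamma$ and $B=-\alpha_2\,\mathrm{sgd}(\mathbf a_2^t\mathbf x+b_2)$. For small $\eta\ne0$ the function
$$f_\eta=\frac A{1-\eta A}-\frac B{1-\eta B}=\frac f{(1-\eta A)(1-\eta B)}$$
has the same sign as $f$. It is again a 3-node network. Indeed, $A/(1-\eta A)$ is an affine function of $\mathrm{sgd}(\mathbf a_1^t\mathbf x+b_1+\delta)$, where $e^\delta=(1-\eta\alpha_1-\eta\gamma)/(1-\eta\gamma)\neq1$, and $B$ behaves likewise. So a whole curve of networks with different hidden nodes performs the same classification.

*Rank three:* For $\mathbf x\in\mathbb R^3$ put $x_4=-x_1-x_2-x_3$ and
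$$f(\mathbf x)=\tfrac{11}{12}-\sum_{i=1}^4\mathrm{sgd}(x_i-\ln5).$$
Let $s_j$ be the elementary symmetric functions of $e^{x_1},\dots,e^{x_4}$. Since $s_0=s_4=1$,
$$12f(\mathbf x)\prod_{i=1}^4(5+e^{x_i})=\sum_{j=0}^4(11-12j)5^{4-j}s_j=6838-125(s_1+s_3)-325s_2 .$$
Thus $\{f\ge0\}$ is a compact convex body with the origin in its interior. The map $\mathbf x\mapsto-\mathbf x$ exchanges $s_1$ and $s_3$ and fixes $s_2$. Therefore $f(\mathbf x)$ and $f(-\mathbf x)$ have the same sign everywhere, although they have no hidden node in common.

## 3. A view from complex geometry

An exponential substitution will turn networks into rational functions on the torus $T=(\mathbb C^*)^r$. We study these functions first. Points of $T$ are written $u=(e^{z_1},\dots,e^{z_r})$, and all derivatives refer to $z$. Subtori are connected.

A hypersurface is **flat** if it has the form $H=\{c_Hu^{w_H}=1\}$ with $c_H\in\mathbb C^*$ and a primitive vector $w_H\in\mathbb Z^r$. All other irreducible hypersurfaces are **curved**. A **pole sum** is a function
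$$h=\rho_0+\sum_H\frac{\rho_H}{1-c_Hu^{w_H}},\qquad\rho_0\in\mathbb C,\ \rho_H\in\mathbb C^*,$$
where $H$ runs through finitely many distinct flat hypersurfaces, the **poles**. Pole sums form a vector space, since $1/(1-t)+1/(1-t^{-1})=1$. For $h\neq 0$, the **components** of $h$ are the irreducible components of the zero set of the Laurent polynomial
$$P=h\prod_H(1-c_Hu^{w_H}).$$
We write $\Delta(\cdot)$ for the Newton polytope. Then $\Delta(P)\subset Z:=\sum_H[0,w_H]$.

A **crossing** $X$ is an irreducible component of the intersection of two distinct poles. It is a coset of a subtorus of codimension 2. Let $l=l(X)\ge2$ be the number of poles which contain it.

Fix a convex body $K\subset\mathbb R^r$ with interior points. Let $A\cdot B$ denote $r!$ times the mixed volume of $A,B,K,\dots,K$. We use the following standard facts [12]. The product is symmetric, Minkowski linear, monotone, translation invariant, and continuous in $K$. The number $A\cdot[0,w]$ depends on $A$ only through its projection along $w$. Finally, the Alexandrov–Fenchel inequality states that $(A\cdot B)^2\ge(A\cdot A)(B\cdot B)$.

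Put $d(X)=[0,v]\cdot[0,v']$, where $v,v'$ is a basis of the lattice of exponents whose monomials are constant on $X$. Two poles with parallel vectors are disjoint. Otherwise the number of components of $H\cap H'$ is the index of $\mathbb Zw_H+\mathbb Zw_{H'}$ in that lattice. Hence, for $H\ne H'$,
$$[0,w_H]\cdot[0,w_{H'}]=\sum_{X\subset H\cap H'}d(X),\qquad\text{and so}\qquad Z\cdot Z=\sum_Xl(l-1)\,d(X).\tag{1}$$

**Lemma 1** *Let $Q$ be an irreducible factor of $P$, let $V=\{Q=0\}$, and let $m=m(X)$ be the order of $Q$ along a crossing $X$.*

*(a) We have $0\le m\le l-1$. Near a general point of $X$ take coordinates $(\lambda,y)\in\mathbb C^2\times\mathbb C^{r-2}$, affine in $z$, with $X=\{\lambda=0\}$. Then $Q=U(y)\big(q(\lambda)+O(|\lambda|^{m+1})\big)$, where $U$ has no zero and $q$ is a form of degree $m$ with constant coefficients.*

*(b) $\Delta(Q)\cdot Z=\sum_Xml\,d(X)$.*

*(c) If $V$ is curved, a subtorus $S$ satisfies $SV=V$ if and only if all $u^{w_H}$ equal 1 on $S$. In particular, $V$ determines the span of the vectors $w_H$.*

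**Proof:** (a) The poles through $X$ are locally given by pairwise independent linear forms $\lambda_H$ in $\lambda$, with $c_Hu^{w_H}=e^{\lambda_H}$. The function $h+\sum_{H\supset X}\rho_H/\lambda_H$ is holomorphic. So the terms of $P$ of lowest degree in $\lambda$ are $U_0(y)p(\lambda)$, where $U_0$ has no zero and
$$p=\sum_{H\supset X}\rho_H\prod_{H'\supset X,\ H'\ne H}\lambda_{H'} .$$
This form has degree $l-1$ and is divisible by no $\lambda_H$. Lowest terms multiply. Hence for every $y$ the lowest terms of $Q$ form a nonzero divisor of $p$. Up to scalars there are only finitely many such divisors, and (a) follows by continuity.

(b) On a pole $H$ we have $P=\rho_H\prod_{H'\ne H}(1-c_{H'}u^{w_{H'}})$. Thus $Q|_H$ vanishes only on crossings. Its order along $X\subset H$ is exactly $m(X)$, because $\lambda_H$ does not divide $q$. Consequently, up to a unit, $Q|_H$ is the product of the binomials defining the crossings $X$ in $H$, raised to the powers $m(X)$.

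Let $\pi$ be the projection along $w_H$, and let $R=P/Q$. Then $\Delta(Q|_H)\subset\pi\Delta(Q)$ and $\Delta(R|_H)\subset\pi\Delta(R)$, while
$$\Delta(Q|_H)+\Delta(R|_H)=\Delta(P|_H)=\pi Z\supset\pi\Delta(Q)+\pi\Delta(R).$$
Comparing support functions gives $\Delta(Q|_H)=\pi\Delta(Q)$. Therefore $\Delta(Q)\cdot[0,w_H]=\sum_{X\subset H}m\,d(X)$. Now sum over $H$.

(c) If all $u^{w_H}$ equal 1 on $S$, the connected group $S$ preserves $P$ and hence every component. Conversely, suppose that $SV=V$ and that some $u^{w_H}$ is not constant on $S$. Then every orbit of $S$ meets $H$, so $V=S(V\cap H)$. By the proof of (b), $V\cap H$ is a finite union of crossings. Since $V$ is irreducible, $V=SX$ for one crossing $X$. This is a coset of a subtorus, so $V$ is flat. □

For the rest of this section assume that $r\ge7$ and that the vectors $w_H$ span $\mathbb R^r$. By Lemma 1(a), the normal directions of a component do not turn along a crossing. The next lemma limits how often this can happen.

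**Lemma 2** *If $V=\{Q=0\}$ is a curved component, then*
$$\sum_X\Big(m^2+\frac{r-5}{r+1}\,m\Big)d(X)<\Delta(Q)\cdot\Delta(Q).$$

**Proof:** Write $Q=\sum_vq_vu^v$ and $\Delta=\Delta(Q)$. Consider the Laurent polynomial
$$D=\det\begin{pmatrix}Q&\nabla Q^t\\ \nabla Q&\nabla^2Q\end{pmatrix}=\det\sum_vq_vu^v\binom1v\binom1v^{t}.$$

*$Q$ does not divide $D$:* Otherwise the Gauss map of $V$, taken in the coordinates $z$, has rank less than $r-1$ at every smooth point. Near a point of maximal rank, the fibres of a Gauss map are open parts of affine subspaces [6, §2]. So through every point of an open part of $V$ there is a line in $z$-space on which $Q$ vanishes. The Zariski closure of the image of such a line in $T$ is a coset of a subtorus $S\ne\{1\}$.

There are countably many subtori, and the sets $\{u:uS\subset V\}$ are Zariski closed. Countably many proper subvarieties cannot cover an open part of $V$. Hence $SV=V$ for some $S\ne\{1\}$, contrary to Lemma 1(c).

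*The Newton polytope of $D$:* By the Cauchy–Binet formula, each exponent of $D$ is a sum of $r+1$ affinely independent points of $\Delta$. It therefore lies in the interior of $(r+1)\Delta$. Since $D\neq0$, we get $\Delta\cdot\Delta>0$. Moreover, $\Delta(D)$ lies in a translate of $\tau\Delta$ for some $\tau<r+1$.

*The order along a crossing:* Let $m\ge1$, and work near a general point of $X$. Up to a unit and modulo $Q$, the determinant is unchanged if we change coordinates affinely, replace the upper left entry by any multiple of $Q$, or multiply $Q$ by a unit. For the last operation, the additional terms in the Hessian are removed using the first row and column. So we may assume $Q=q(\lambda)+O(|\lambda|^{m+1})$. Group the rows and the columns into blocks of sizes $1$, $2$, $r-2$, belonging to the border, to $\lambda$, and to $y$.

If $m\ge2$, take $mQ/(m-1)$ as the upper left entry. Subtract from the first column the two $\lambda$-columns, multiplied by $\lambda_1/(m-1)$ and $\lambda_2/(m-1)$. By Euler's identity the blocks now have at least the following orders in $\lambda$:
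$$\begin{pmatrix}m+1&m-1&m+1\\ m&m-2&m\\ m+1&m&m+1\end{pmatrix}.$$
Give the row blocks the weights $1,0,1$ and the column blocks the weights $m,m-2,m$. Each order is at least the sum of its two weights. Hence the determinant has order at least
$$(r-1)+(r-1)m+2(m-2)=(r+1)m+r-5.$$
If $m=1$, the weights $0,0,1$ for both rows and columns work without any column operation. They give $2r-4$, which is the same bound.

*Counting:* Bernstein's theorem [2] states that $r$ Laurent polynomials have at most as many isolated common zeros in $T$, counted with multiplicity, as $r!$ times the mixed volume of their Newton polytopes. Equality holds for general coefficients.

First let $K$ be a lattice polytope, and add $r-2$ general equations with Newton polytope $K$ to $Q=D=0$. The system has finitely many solutions. By the theorems of Bertini and Bernstein, the added equations cut each crossing $X$ in $d(X)$ distinct general points. If $m\geq1$, the local ideal $(Q,D)$ at such a point has generators of orders $m$ and at least $(r+1)m+r-5$. The multiplicity of the solution is at least the product of these orders. Thus
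$$\sum_Xm\big((r+1)m+r-5\big)\,d(X)\le\Delta\cdot\Delta(D)\le\tau\,\Delta\cdot\Delta .$$
By scaling and continuity this holds for every $K$, with the same $\tau$. Divide by $r+1$. □

By (1), the numbers $l(l-1)d(X)/(Z\cdot Z)$ define a probability distribution on the crossings. We write $\Pr$ and $\mathrm E$ for its probabilities and expectations.

**Lemma 3** *The body $K$ can be chosen such that $\Pr(l\ge3)\le4/r$.*

**Proof:** We use an extremal position as in [11]. Among the Euclidean norms $|Aw|$ with $\det A=1$, choose one which minimizes the total length $L$ of the vectors $w_H$. The minimum exists because these vectors span $\mathbb R^r$. From now on lengths and angles refer to this norm, and $K$ is its unit ball.

In orthonormal coordinates, the first order condition reads $\sum_Hw_Hw_H^t/|w_H|=(L/r)I$. Let $\varphi$ be the angle between $w_H$ and $w_{H'}$. Taking the trace of the square gives
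$$\sum_{H,H'}|w_H||w_{H'}|\,(1/r-\cos^2\varphi)=0 .$$
Equal and parallel pairs contribute negative terms. For the other pairs, $[0,w_H]\cdot[0,w_{H'}]$ is a fixed positive multiple of $|w_H||w_{H'}|\sin\varphi$. So (1) yields
$$\sum_X\sigma(X)\,d(X)\ge0,\qquad \sigma(X)=\sum_{\substack{H,H'\supset X\\H\ne H'}}\frac{1/r-\cos^2\varphi}{\sin\varphi}.$$

Every summand of $\sigma(X)$ is at most $1/r$. For $l=2$ we use this in the form $\sigma(X)\le l(l-1)/r$.

Let $l\ge3$. The $l$ unit vectors $e_H=w_H/|w_H|$ lie in a plane, so the trace of $(\sum e_He_H^t)^2$ is at least $l^2/2$. The mean of $\cos^2\varphi$ over distinct pairs is therefore at least $(l-2)/(2l-2)\ge1/4$. Replacing $\sin\varphi$ by $\sqrt{1-1/r}$ does not decrease a summand, whichever sign it has. As $1/r-1/4<0$, we obtain $\sigma(X)\le l(l-1)(1/r-1/4)$.

Together these bounds give $1/r-\Pr(l\ge3)/4\ge0$. □

## 4. Main theorem

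The three lemmas combine to an irreducibility statement, from which identifiability follows.

**Theorem 4** *If $r\ge7$ and the vectors $w_H$ span $\mathbb R^r$, the pole sum $h$ has at most one curved component.*

**Proof:** Choose $K$ by Lemma 3, and let $\{Q=0\}$ be a curved component. Define
$$\theta=\frac m{l-1},\qquad \Phi=\frac{m^2+m/4}{l(l-1)}=\theta^2-\frac{\theta(\theta-1/4)}{l},\qquad\xi=\frac{\Delta(Q)\cdot Z}{Z\cdot Z}.$$
Lemma 1(b) says that $\mathrm E\theta=\xi$. Since $(r-5)/(r+1)\ge1/4$, Lemma 2 and the Alexandrov–Fenchel inequality give
$$\mathrm E\Phi<\frac{\Delta(Q)\cdot\Delta(Q)}{Z\cdot Z}\le\xi^2.\tag{2}$$
We compare $\Phi$ with $5\theta/8$.

*Case $l=2$:* Here $\theta\in\{0,1\}$, so $\Phi=5\theta/8$.

*Case $l=3$:* For $m=0,1,2$ the difference $5\theta/8-\Phi$ equals $0$, $5/48$, $-1/8$.

*Case $l\ge4$:* Here $\Phi$ lies between $\theta^2$ and $3\theta^2/4+\theta/16$. Maximizing over $\theta$ gives $5\theta/8-\Phi\le\max(25/256,\,27/256)$.

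Thus $\Phi\ge5\theta/8-7/64$ whenever $l\ge3$, and this event has probability at most $4/7$. It follows that
$$\mathrm E\Phi\ge\tfrac58\xi-\tfrac1{16}=\xi^2+\big(\tfrac12-\xi\big)\big(\xi-\tfrac18\big).$$
By (2), either $\xi>1/2$ or $\xi<1/8$.

Suppose that $\xi<1/8$. Then $\Phi\ge2\xi\theta$ for $l=2$, and $\Phi\ge\frac23\theta^2\ge2\xi\theta-\frac32\xi^2$ for $l\ge3$. Hence $\mathrm E\Phi\ge2\xi^2-\frac67\xi^2\ge\xi^2$, contrary to (2).

So every curved factor of $P$ satisfies $\Delta(Q)\cdot Z>\frac12Z\cdot Z$. Two such factors would give $\Delta(P)\cdot Z>Z\cdot Z$, which is impossible because $\Delta(P)\subset Z$. □

**Theorem 5** *Let $f$ be a network of rank at least 7 which vanishes on a curved piece $M$. Then every network $g$ which vanishes on $M$, with any number of hidden nodes, is a constant multiple of $f$.*

**Proof:** Assume that $g$ is not a multiple of $f$.

*Passing to the torus:* Let $\omega_1,\dots,\omega_r\in\mathbb R^n$ be a $\mathbb Z$-basis of the group generated by the weight vectors of both networks. Put $z_j=\omega_j^t\mathbf x$ and $u(\mathbf x)=(e^{z_1},\dots,e^{z_r})$. A hidden node has the form $e^bt^j/(1+e^bt^j)$, where $j\ge1$ and $t=u^w$ with $w$ primitive. By partial fractions it is a pole sum, and its poles avoid the positive real points. So $f=F\circ u$ and $g=G\circ u$ for linearly independent pole sums $F$ and $G$.

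The nodes of $f$ whose weight vectors lie on one rational line add up to a nonconstant function, by [14]. This function contributes a pole in the corresponding direction. Hence the vectors $w_H$ of $F$ span a space whose dimension is the rank of $f$. For the same reason, the vectors of $F$ and $G$ together span $\mathbb R^r$.

*The piece gives a common component:* Let $V$ be the Zariski closure of $u(M)$. It is irreducible because $M$ is connected and analytic. We use Ax's theorem [1]: if analytic germs $z_1,\dots,z_r$ are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})\ge r+\operatorname{rank}(\text{Jacobian of }z).$$
The restrictions of our $z_j$ to $M$ satisfy the hypothesis, since $M$ lies in no hyperplane. Let $s$ be the dimension of the real span of the $\omega_j$. On $M$, the $z_j$ have transcendence degree at most $s$, and their Jacobian has rank at least $s-1$. Therefore $\dim V\ge r-1$.

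Consequently $V$ is a component of every nonzero linear combination of $F$ and $G$. It is curved, for otherwise $M$ would lie in a hyperplane. By Lemma 1(c), the vectors $w_H$ span the same space for all these combinations. This space must be $\mathbb R^r$. So $r$ is the rank of $f$, and $r\ge7$. By Theorem 4, $V$ is the only curved component of $G-tF$, for every $t\in\mathbb C$.

*The quotient:* Consider the nonconstant function $G/F$ on the open subset of $T$ where $F$ and $G$ are regular and $F\ne0$. For all but finitely many $t$, its fibre over $t$ is a nonempty hypersurface. The closures of its components are components of $G-tF$ other than $V$, so they are flat.

There are uncountably many $t$ and only countably many primitive vectors. Hence, for some $w$, the quotient is constant on infinitely many hypersurfaces $\{u^w=c\}$. Its derivatives along these hypersurfaces then vanish identically. Thus $G/F=\psi(u^w)$ for a nonconstant rational function $\psi$.

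Choose a pole $H$ of $F$ such that $w_H$ is not parallel to $w$. The function $\psi(u^w)$ is not constant on $H$. But at general points of $H$, the value of $G/F$ is the ratio of the coefficients of $1/(1-c_Hu^{w_H})$ in $G$ and in $F$. This ratio is a constant, a contradiction. □

**Corollary 6** *Let $f$ and $M$ be as in Theorem 5.*

*(a) Suppose that $M$ lies in the boundary of $\{f\ge0\}$. If a network $g$ satisfies $g\ge0\Leftrightarrow f\ge0$ in a neighbourhood of $M$, then $g=cf$ with $c>0$. In particular, no network with fewer hidden nodes performs the same classification.*

*(b) Fix $k'\geq 1$ and put $N=k'(n+2)+2$. For almost every choice of $N$ points on $M$, every network with at most $k'$ hidden nodes which vanishes at these points is a multiple of $f$.*

**Proof:** In (a), $g$ vanishes on $M$ by continuity, so $g=cf$. There are points near $M$ where both networks are negative, so $c>0$.

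For (b) we count dimensions as in [13]. The networks in question have $N-1$ parameters. By Theorem 5, those which are not multiples of $f$ form the open set of parameters for which the network does not vanish identically on $M$. Each of them has a zero set of dimension at most $n-2$ in $M$. The tuples consisting of such a parameter and $N$ of its zeros therefore form an analytic set of dimension at most $N-1+N(n-2)$. This is less than $\dim M^N=N(n-1)$, so the projection to $M^N$ has measure zero. □

## 5. Discussion

From rank seven on, the labels near one curved piece of the boundary carry as much information as the real-valued output on all of $\mathbb R^n$, apart from its scale. In particular they fix the ratio $|f(\mathbf x)|/\max_i|\alpha_i|$ of accuracy to output weights, which is the quantity restricted in [8]. For the 3-node architecture, in contrast, the hidden nodes can be moved without changing a single label. All statements hold for tanh as well, since $\tanh(x)=2\,\mathrm{sgd}(2x)-1$.

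We have not determined the smallest number which can replace 7 in Theorem 5. By Section 2 it is at least 4. Our argument also permits complex biases, and for these the theorem fails in rank 4. An example is obtained from the $D_4$ pencil in [10]. Put $c_j=\cosh x_j$, $A=(c_1-c_2)(c_3-c_4)$, and $B=(c_1-c_3)(c_4-c_2)$, so that $A+B=(c_1-c_4)(c_3-c_2)$. The four partial derivatives of $\log\big(AB/(A+B)^2\big)$ are affine combinations of the nodes $\mathrm{sgd}(x_j\pm x_k+\mathrm i\pi)$. They have different poles, yet all vanish on the non-flat hypersurface $A=B$. A proof for rank 4 would therefore have to use that the biases are real.

Theorem 5 concerns exact labels. It gives no bound on the precision needed to recover the weights, and no efficient algorithm. It also remains open whether a comparable statement, free of genericity assumptions, holds with several hidden layers.
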